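# A Short Proof of the Wielandt-Lidskii Type Min-Max Principles for the Hyperbolic Quadratic Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2014, Liang and Li extended the min-max principles of Wielandt and Amir-Moéz to the hyperbolic quadratic eigenvalue problem (HQEP). Their theorem characterizes any non-decreasing function of selected eigenvalues of one type. Its proof draws on the canonical form of a definite linearization, on Duffin's min-max theory, and on Amir-Moéz's lemma about two chains of subspaces. We give a short, self-contained proof of the full theorem. The main step is a greedy rule: each trial vector is chosen, independent of its predecessors, with as many leading zeros as possible in a basis of eigenvectors. One dimension count shows that the rule works.

**Key words.** Hyperbolic quadratic eigenvalue problem, Rayleigh quotient, min-max principle, greedy choice, Cauchy interlacing inequality

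**AMS subject classifications.** 15A18, 15A22, 15A42

## 1 Introduction

Duffin [4] discovered that the eigenvalues of an overdamped quadratic eigenvalue problem

$$(\lambda^2A+\lambda B+C)x=0$$

obey min-max principles of Courant-Fischer type, and his theory carries over to every HQEP [9]. For Hermitian matrices, Wielandt [12] and Amir-Moéz [1] found principles that treat several eigenvalues at once. Liang and Li [8, Theorems 3.3 and 3.4] obtained their HQEP counterpart. This is the main variational theorem of [8] and the subject of this paper. The perturbation bounds and algorithms of [8] are not considered here.

The proof in [8], the only one we know for the HQEP, has three ingredients. The first is a basis of eigenvectors, obtained by linearizing and invoking the canonical form of a positive semidefinite pencil. The second is Duffin's theory, which is quoted. The third, also quoted, is Amir-Moéz's lemma [1, Corollary 2.2]. From an increasing and a decreasing chain of subspaces of suitable dimensions, it selects two orthonormal systems with the same span.

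The third ingredient carries the passage from one eigenvalue to several. Its textbook proof [3, section III.3] is an induction whose step rebuilds the vectors already chosen, using an auxiliary lemma proved by a second induction. Later extensions of Wielandt's principle follow this scheme [2, section 4], [7, Lemma 6 and Theorem 7]. Two other routes are known for Hermitian matrices. Wielandt [12] used induction on the order of the matrix, with a case analysis and compressions to hyperplanes. Alternatively, one can combine the formula of Hersch and Zwahlen [6] with an intersection theorem for Schubert varieties; see [5], and see [13, Theorem 11] for a version of that formula for monotone functions.

In this paper, we will

- replace the two-chain lemma by a greedy choice in which no vector is ever revised, and which is verified without induction, orthogonalization, or a general position argument (Lemma 3.2);
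- obtain the required facts about eigenvectors directly, without linearization or canonical forms (Lemma 2.1).

The first item is our main contribution. Choosing vectors by their leading zeros is the familiar idea behind echelon forms and Schubert cells, but we have not seen the argument of Lemma 3.2 elsewhere. The other steps adapt known arguments and are credited where they occur. All are proved in full, from elementary linear algebra, compactness, and the continuity of polynomial roots.

Section 2 constructs the eigenvector basis. Section 3 proves the theorem and its corollaries, and section 4 contains concluding remarks. Appendix A supplies the proof of a classical fact about hyperbolicity.

**Notation.** $X^{\rm H}$, $\mathcal R(X)$, and $\mathcal N(X)$ are the conjugate transpose, column space, and null space of $X$. For Hermitian $H$, we write $H\succ0$ ($H\prec0$) if $H$ is positive (negative) definite. The $j$th coordinate vector is $e_j$, and the span of no vectors is $\{0\}$.

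## 2 Hyperbolic quadratic matrix polynomial

**Definition 2.1.** Let $A,B,C\in\mathbb C^{n\times n}$ be Hermitian with $A\succ0$. We call $\boldsymbol Q(\lambda)=\lambda^2A+\lambda B+C$ *hyperbolic* if

$$(x^{\rm H}Bx)^2>4(x^{\rm H}Ax)(x^{\rm H}Cx)\quad\text{for all }x\ne0.\tag{2.1}$$

Its *eigenvalues* are the $2n$ roots of $\det\boldsymbol Q(\lambda)$, counted with multiplicity.

From now on $\boldsymbol Q$ is hyperbolic. For $x\ne0$, the roots $\rho_-(x)<\rho_+(x)$ of $x^{\rm H}\boldsymbol Q(\lambda)x$ are the *neg-type* and *pos-type Rayleigh quotients*. As in [8], we fix $\lambda_0\in\mathbb R$ with $\boldsymbol Q(\lambda_0)\prec0$; see Appendix A for its existence. Then $\rho_-(x)<\lambda_0<\rho_+(x)$. Since

$$x^{\rm H}\boldsymbol Q(t)x=(x^{\rm H}Ax)\,[t-\rho_-(x)]\,[t-\rho_+(x)],$$

we have the sign rule

$$\operatorname{sign}\,[t-\rho_\pm(x)]=\pm\operatorname{sign}\,[x^{\rm H}\boldsymbol Q(t)x]\quad\text{whenever }\pm(t-\lambda_0)>0.\tag{2.2}$$

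The next lemma goes back to Duffin [4]. Its proof uses two standard devices from the theory of Rayleigh functionals (cf. [4, 9, 10]): following the eigenvalues of the matrix $\boldsymbol Q(t)$, and splitting off an eigenvector.

**Lemma 2.1.**

1. *The eigenvalues of $\boldsymbol Q$ are real and can be labeled so that*
$$\lambda_1^-\le\cdots\le\lambda_n^-<\lambda_0<\lambda_1^+\le\cdots\le\lambda_n^+.$$
2. *Fix $\mathrm{typ}\in\{+,-\}$ and write $\lambda_i=\lambda_i^{\rm typ}$ for $1\le i\le n$ and $\rho=\rho_{\rm typ}$. There is a basis $u_1,\dots,u_n$ of $\mathbb C^n$ such that, for $1\le p\le q\le n$,*
$$\lambda_p\le\rho(x)\le\lambda_q\quad\text{for all }0\ne x\in\operatorname{span}\{u_p,\dots,u_q\}.\tag{2.3}$$

*Proof.* Each of the $n$ ordered eigenvalues of the Hermitian matrix $\boldsymbol Q(t)$ is continuous in $t\in\mathbb R$, negative at $\lambda_0$, and positive for large $|t|$. So each vanishes on both sides of $\lambda_0$, and the nullities $\dim\mathcal N(\boldsymbol Q(t))$ add up to at least $n$ on each side.

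If the nullity at $t$ is $r$, then in a basis that extends a basis of $\mathcal N(\boldsymbol Q(t))$, $r$ columns of $\boldsymbol Q(\lambda)$ are divisible by $\lambda-t$. Thus $t$ is a root of $\det\boldsymbol Q(\lambda)$ of multiplicity at least $r$. There are only $2n$ roots, so all these inequalities are equalities. This proves item 1 and shows that nullities equal multiplicities.

We can therefore list bases of the null spaces on the chosen side as $u_1,\dots,u_n$, with $\boldsymbol Q(\lambda_i)u_i=0$. We prove (2.3) by induction on $q-p$. Write $x=y+cu_q$ with $y\in\operatorname{span}\{u_p,\dots,u_{q-1}\}$. Then

$$x^{\rm H}\boldsymbol Q(\lambda_q)x=y^{\rm H}\boldsymbol Q(\lambda_q)y.$$

If $y=0$, as happens when $p=q$, then $\rho(x)=\lambda_q$ by (2.2). Otherwise (2.2) shows that $\lambda_q-\rho(x)$ has the sign of $\lambda_q-\rho(y)$, which is nonnegative by induction. Splitting off $u_p$ instead gives $\rho(x)\ge\lambda_p$.

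Finally, suppose there were a nontrivial linear relation among the $u_i$, and let $\mu$ be the largest eigenvalue involved. The terms belonging to $\mu$ add up to a nonzero $z\in\mathcal N(\boldsymbol Q(\mu))$ lying in $\operatorname{span}\{u_i:\lambda_i<\mu\}$. Then $\rho(z)=\mu$ by (2.2), while $\rho(z)<\mu$ by (2.3), a contradiction. $\square$

## 3 Variational principles

Throughout this section, $\mathrm{typ}\in\{+,-\}$ is fixed, and $\lambda_i$, $\rho$, $u_i$ are as in Lemma 2.1. Both types are thus handled together.

If $X\in\mathbb C^{n\times k}$ has rank $k$, then $X^{\rm H}\boldsymbol Q(\lambda)X$ is hyperbolic, with Rayleigh quotient $y\mapsto\rho(Xy)$. We denote its eigenvalues of the chosen type by

$$\lambda_{1,X}\le\cdots\le\lambda_{k,X}.$$

They depend only on $\mathcal R(X)$, because a change of basis multiplies $\det(X^{\rm H}\boldsymbol Q(\lambda)X)$ by a nonzero constant.

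### 3.1 Courant-Fischer type inequalities

The usual Courant-Fischer argument gives the following form of Duffin's principle.

**Lemma 3.1.** *Let $X\in\mathbb C^{n\times k}$ have rank $k$, let $\mathcal W$ be a subspace of $\mathcal R(X)$, and let $1\le j\le k$ and $1\le i\le n$.*

1. *If $\dim\mathcal W\ge j$ and $\mathcal W\subseteq\operatorname{span}\{u_1,\dots,u_i\}$, then $\lambda_{j,X}\le\lambda_i$.*
2. *If $\dim\mathcal W\ge k-j+1$ and $\mathcal W\subseteq\operatorname{span}\{u_i,\dots,u_n\}$, then $\lambda_{j,X}\ge\lambda_i$.*

*Proof.* Apply Lemma 2.1 to $X^{\rm H}\boldsymbol Q(\lambda)X$, and multiply the resulting basis by $X$ to get a basis $v_1,\dots,v_k$ of $\mathcal R(X)$. In item 1, $\mathcal W$ and $\operatorname{span}\{v_j,\dots,v_k\}$ have dimensions adding up to more than $k$, so they share some $x\neq0$. By (2.3) for the two polynomials, $\lambda_{j,X}\le\rho(x)\le\lambda_i$. In item 2, $\mathcal W$ shares some $x\ne0$ with $\operatorname{span}\{v_1,\dots,v_j\}$, and $\lambda_i\le\rho(x)\le\lambda_{j,X}$. $\square$

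Taking $\mathcal W=\mathcal R(X)$ shows that every $\lambda_{j,X}$ lies in $[\lambda_1,\lambda_n]$.

### 3.2 Wielandt-Lidskii type min-max principles

Given subspaces $\mathcal X_1,\dots,\mathcal X_k$ of $\mathbb C^n$, call $X=[x_1,\dots,x_k]$ *admissible* if $\operatorname{rank}(X)=k$ and $x_j\in\mathcal X_j$ for all $j$. The following lemma is the key step.

**Lemma 3.2.** *Let $1\le i_1<\cdots<i_k\le n$, let $w_1,\dots,w_n$ be a basis of $\mathbb C^n$, and put $\mathcal Y_j=\operatorname{span}\{w_{i_j},w_{i_j+1},\dots,w_n\}$. For any subspaces $\mathcal X_j$ with $\dim\mathcal X_j=i_j$, there is an admissible $X$ such that*

$$\dim(\mathcal R(X)\cap\mathcal Y_j)\ge k-j+1\quad\text{for }1\le j\le k.$$

*Proof.* Write all vectors in the basis $w_1,\dots,w_n$, so that $\mathcal Y_j$ consists of those with at least $i_j-1$ leading zeros. For $m=1,\dots,k$ in turn,

> choose $x_m\in\mathcal X_m\setminus\operatorname{span}\{x_1,\dots,x_{m-1}\}$ with as many leading zeros as possible.

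There is a vector to choose, since $i_m\ge m$.

Fix $j$. If $x_j,\dots,x_k$ all lie in $\mathcal Y_j$, we are done. Otherwise let $m\ge j$ be the last index with $x_m\notin\mathcal Y_j$. Every vector of $\mathcal X_m\cap\mathcal Y_j$ has more leading zeros than $x_m$, so it must lie in $\operatorname{span}\{x_1,\dots,x_{m-1}\}$. Hence $\mathcal R(X)\cap\mathcal Y_j$ contains the direct sum

$$(\mathcal X_m\cap\mathcal Y_j)\oplus\operatorname{span}\{x_{m+1},\dots,x_k\},$$

whose dimension is at least $(i_m-i_j+1)+(k-m)\ge k-j+1$. $\square$

The next theorem is [8, Theorem 3.3] when $\mathrm{typ}=+$ and [8, Theorem 3.4] when $\mathrm{typ}=-$. The intervals $\mathscr I_\pm$ used there are particular choices of $\mathscr I$.

**Theorem 3.1** ([8])**.** *Let $\boldsymbol Q$ be hyperbolic, $\mathrm{typ}\in\{+,-\}$, and $1\le i_1<\cdots<i_k\le n$. Let $\mathscr I$ be an interval containing $[\lambda_1,\lambda_n]$, and let $\Phi:\mathscr I^k\to\mathbb R$ be non-decreasing in each argument. Then*

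$$\min_{\substack{\mathcal X_1\subset\cdots\subset\mathcal X_k\\ \dim\mathcal X_j=i_j}}\ \sup_{X\text{ admissible}}\Phi(\lambda_{1,X},\dots,\lambda_{k,X})=\Phi(\lambda_{i_1},\dots,\lambda_{i_k}),\tag{3.1a}$$

$$\max_{\substack{\mathcal X_1\supset\cdots\supset\mathcal X_k\\ \operatorname{codim}\mathcal X_j=i_j-1}}\ \inf_{X\text{ admissible}}\Phi(\lambda_{1,X},\dots,\lambda_{k,X})=\Phi(\lambda_{i_1},\dots,\lambda_{i_k}).\tag{3.1b}$$

*If $\Phi$ is continuous, the supremum and infimum are attained for every chain. With or without continuity, as $X$ ranges over $\mathbb C^{n\times k}$,*

$$\min_{\operatorname{rank}(X)=k}\Phi(\lambda_{1,X},\dots,\lambda_{k,X})=\Phi(\lambda_1,\dots,\lambda_k),\tag{3.2a}$$

$$\max_{\operatorname{rank}(X)=k}\Phi(\lambda_{1,X},\dots,\lambda_{k,X})=\Phi(\lambda_{n-k+1},\dots,\lambda_n).\tag{3.2b}$$

*Proof.* Put $\mathcal S_j=\operatorname{span}\{u_1,\dots,u_{i_j}\}$ and $\mathcal T_j=\operatorname{span}\{u_{i_j},\dots,u_n\}$.

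Consider any chain in (3.1a). Lemma 3.2 gives an admissible $X$ with $\dim(\mathcal R(X)\cap\mathcal T_j)\ge k-j+1$ for all $j$. By Lemma 3.1, $\lambda_{j,X}\ge\lambda_{i_j}$ for all $j$, so the supremum is at least $\Phi(\lambda_{i_1},\dots,\lambda_{i_k})$. For the chain $\mathcal X_j=\mathcal S_j$, every admissible $X$ has $\operatorname{span}\{x_1,\dots,x_j\}\subseteq\mathcal S_j$, and hence $\lambda_{j,X}\le\lambda_{i_j}$ for all $j$. So this chain gives equality, and (3.1a) follows.

Now consider any chain in (3.1b). Apply Lemma 3.2 to the reversed basis $u_n,\dots,u_1$ and the reversed list $\mathcal X_k,\dots,\mathcal X_1$. Here $\mathcal X_j$ has position $k+1-j$ and dimension $n+1-i_j$, so $\mathcal Y_{k+1-j}=\mathcal S_j$. After reversing the columns, we get an admissible $X$ with $\dim(\mathcal R(X)\cap\mathcal S_j)\ge j$, and hence $\lambda_{j,X}\le\lambda_{i_j}$, for all $j$. For the chain $\mathcal X_j=\mathcal T_j$, every admissible $X$ has $\operatorname{span}\{x_j,\dots,x_k\}\subseteq\mathcal T_j$, and hence $\lambda_{j,X}\ge\lambda_{i_j}$ for all $j$. This proves (3.1b).

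Attainment follows from compactness, as in [8]. The Gram-Schmidt process, run forwards for an increasing chain and backwards for a decreasing one, preserves admissibility and $\mathcal R(X)$. So we may restrict $X$ to the nonempty compact set defined by $X^{\rm H}X=I_k$ and $x_j\in\mathcal X_j$. On this set the $\lambda_{j,X}$ are continuous, being ordered roots of $\det(X^{\rm H}\boldsymbol Q(\lambda)X)$, whose leading coefficient $\det(X^{\rm H}AX)$ is positive. Thus both extrema are attained when $\Phi$ is continuous.

Finally, take $i_j=j$ in (3.1a). All admissible $X$ then have $\mathcal R(X)=\mathcal X_k$, so the supremum is over a single value. Every $k$-dimensional subspace occurs as $\mathcal X_k$, which gives (3.2a). Likewise $i_j=n-k+j$ in (3.1b) forces $\mathcal R(X)=\mathcal X_1$ and gives (3.2b). $\square$

With $\Phi(\xi_1,\dots,\xi_k)=\xi_1+\cdots+\xi_k$, (3.1) and (3.2) become the Wielandt-Lidskii and Ky Fan type principles of [8, Theorem 3.5].

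**Remark 3.1.** Lemma 3.2 does not require the $\mathcal X_j$ to be nested. The proof therefore shows slightly more: (3.1a) and (3.1b) remain true if the outer extrema run over all $k$-tuples of subspaces of the stated dimensions.

**Remark 3.2.** Footnote 2 of [8] leaves open whether the supremum is attained for every chain when $\Phi$ is discontinuous. It need not be. Take $\boldsymbol Q(\lambda)=\lambda^2I_3-D$ with $D=\operatorname{diag}(1,2,3)$, and

$$\mathrm{typ}=+,\qquad(i_1,i_2)=(1,3),\qquad\mathcal X_1=\operatorname{span}\{e_1+e_3\},\qquad\mathcal X_2=\mathbb C^3.$$

It suffices to consider $x_1=(e_1+e_3)/\sqrt2$ and $x_2=\alpha(e_3-e_1)/\sqrt2+\beta e_2$ with $|\alpha|^2+|\beta|^2=1$. Then

$$X^{\rm H}DX=\begin{bmatrix}2&\alpha\\ \bar\alpha&2\end{bmatrix},\qquad(\lambda_{1,X},\lambda_{2,X})=\left(\sqrt{2-|\alpha|},\sqrt{2+|\alpha|}\right).$$

On $[0,\infty)^2$, let $\Phi(a,b)$ be $0$ inside the circle $a^2+b^2=4$ and $2$ outside it. On the circle, let it be $b$ if $b<\sqrt3$ and $0$ otherwise. This $\Phi$ is non-decreasing, because increasing either argument increases $a^2+b^2$. The supremum is $\sqrt3$ and is not attained.

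### 3.3 Cauchy type interlacing inequalities

As Liang and Li observed, the theorem contains Veselić's inequalities.

**Corollary 3.1** ([11])**.** *If $X\in\mathbb C^{n\times k}$ has rank $k$, then $\lambda_j\le\lambda_{j,X}\le\lambda_{n-k+j}$ for $1\le j\le k$.*

*Proof.* Take $\Phi(\xi_1,\dots,\xi_k)=\xi_j$ in (3.2). $\square$

## 4 Concluding remarks

We have derived the min-max principles of Liang and Li, for both types and all non-decreasing $\Phi$, from the bounds (2.3) and one greedy choice. The trial matrix is explicit and does not depend on $\Phi$.

For a Hermitian matrix and its compressions, (2.3) is immediate from the spectral theorem. Section 3 therefore also gives a short proof of the classical principle of Wielandt and its extension to monotone functions.

## A Digression: existence of $\lambda_0$

The existence of $\lambda_0$ is classical [4, 9] and is presupposed by the statement of the theorem in [8]. We include the standard argument so that everything above follows from Definition 2.1.

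**Lemma A.1.** *If $\boldsymbol Q$ is hyperbolic, then $\boldsymbol Q(\lambda_0)\prec0$ for some $\lambda_0\in\mathbb R$.*

*Proof.* The functions $\rho_\pm$ are invariant under scaling and continuous on the unit sphere, so their ranges are compact intervals. It suffices to show that these are disjoint. Indeed, since $\rho_-<\rho_+$, any $\lambda_0$ between them then satisfies $\rho_-(x)<\lambda_0<\rho_+(x)$ for all $x\ne0$.

Suppose $\rho_-(x)=\rho_+(y)=t$. Then $x$ and $y$ are linearly independent, and

$$x^{\rm H}\boldsymbol Q(t)x=y^{\rm H}\boldsymbol Q(t)y=0,\qquad x^{\rm H}\boldsymbol Q'(t)x<0<y^{\rm H}\boldsymbol Q'(t)y.$$

Multiply $y$ by a scalar of modulus one so that $\operatorname{Re}(x^{\rm H}\boldsymbol Q(t)y)=0$. For all $s\in[0,1]$, the nonzero vector $z=(1-s)x+sy$ then satisfies $z^{\rm H}\boldsymbol Q(t)z=0$. By continuity, $z^{\rm H}\boldsymbol Q'(t)z=0$ for some $s$. So $t$ is a double root of $z^{\rm H}\boldsymbol Q(\lambda)z$, contrary to (2.1). $\square$
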